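# A Short Proof of the Exponential Dimension Bound for Particle Filtering in a Linear Tracking Model

Claude

*Autonomous unpublished manuscript*

**Abstract** – *A standard bound on the error of a particle approximation is proportional to the ratio of the maximum of the likelihood to its prior mean. Bui Quang, Musso and Le Gland gave an explicit lower bound on this ratio, exponential in the state dimension d, for a Gaussian model of polynomial motion with n ≥ d position measurements. We prove their inequality, with a better constant, from one scalar Gaussian integral, the binomial theorem and a one-line bound on the factorial. Their calculation replaces the maximum of the likelihood by the peak of the noise density, and we obtain their statement in full with that convention. For the true maximum, a least squares residual must be subtracted in the data-dependent factor when n > d. The exponential growth holds in both cases.*

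**Keywords:** Particle filtering, importance sampling, tracking, curse of dimensionality.

## 1 Introduction

A particle filter [5] represents a posterior distribution by a weighted random sample. In high dimension, the sample may have to be very large before any particle falls where the likelihood is significant [2], [9].

Bui Quang, Musso and Le Gland [3] quantified this difficulty for a target whose state consists of its position and its first $d-1$ derivatives. Their main result, [3, Proposition 1], concerns an isotropic Gaussian prior and $n\ge d$ position measurements with Gaussian noise. It states that the constant in a classical error bound grows at least exponentially with $d$. The proof passes from the Kalman equations to a determinant, then to a trace, and finally to the largest term of a sum. We know of no other proof in the literature.

This paper gives a shorter one, based on two observations. First, once the square has been completed, the last measurement alone gives the whole bound, so the integral to compute is scalar. Second, the binomial theorem bounds the size of that measurement, with no need to locate a largest term.

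Section 2 fixes the notation. Section 3 introduces the error constant and reviews related work. Section 4 contains the proof, a correction to the statement in [3] that is necessary when $n>d$, and a comparison of the two arguments.

## 2 Particle approximation

As in [3], the data $y=(y_1,\dots,y_n)^T$ are processed in one batch. Let $f(x)$ be the prior density on $\mathbb R^d$ and $h(y|x)$ the likelihood. Given independent draws $\xi^1,\dots,\xi^N$ from $f$, the posterior $p\propto h(y|\cdot)f$ is approximated by

$$\hat p^N=\frac{\sum_{i=1}^N h(y|\xi^i)\,\delta_{\xi^i}}{\sum_{i=1}^N h(y|\xi^i)}.$$

We write $\langle\mu,\phi\rangle=\int\phi\,d\mu$, and $|\cdot|$ denotes the Euclidean norm.

## 3 The role of the dimension

### 3.1 The error constant

For a bounded test function $\phi$, the estimate considered in [3], following [6], is

$$E\big[\langle\hat p^N-p,\phi\rangle^2\big]^{1/2}\le\frac{c_0}{\sqrt N}\,I(f,h)\,\sup|\phi|,\qquad I(f,h)=\frac{\sup_x h(y|x)}{\int h(y|x)f(x)\,dx},\tag{1}$$

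where $c_0$ does not depend on $d$. The ratio $I(f,h)$ is also the mean number of prior draws that rejection sampling needs to produce one posterior draw. These facts motivate the study of $I(f,h)$, but the proofs below do not use them.

### 3.2 Related results

The collapse of the weights in large systems is studied in [2], [9]. In [1], [8], the required sample size is related to the second moment of the weights, and linear Gaussian models are analyzed through spectra and determinants. Conditions under which error bounds averaged over the data grow only polynomially with $d$ are given in [4], mainly for a fixed observation dimension. Here the number of observations is at least $d$.

## 4 Analysis of the linear tracking model

The unknown $X_0\in\mathbb R^d$ lists the initial position of the target and its first $d-1$ derivatives. The trajectory is the polynomial of degree at most $d-1$ with these initial values, and it is measured at times $\Delta,2\Delta,\dots,n\Delta$. Thus

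$$Y=HX_0+\varepsilon,\qquad H_{ij}=\frac{(i\Delta)^j}{j!}\quad(1\le i\le n,\ 0\le j\le d-1),\tag{2}$$

where $X_0\sim\mathcal N(m,\sigma_Q^2I_d)$ and $\varepsilon\sim\mathcal N(0,\sigma_R^2I_n)$ are independent, and $\Delta,\sigma_Q,\sigma_R>0$. The likelihood is

$$h(y|x)=h_0\,e^{-|y-Hx|^2/(2\sigma_R^2)},\qquad h_0=(2\pi\sigma_R^2)^{-n/2}.$$

The posterior is proportional to $e^{-J/2}$, where

$$J(x)=\frac{|x-m|^2}{\sigma_Q^2}+\frac{|y-Hx|^2}{\sigma_R^2}.$$

It is Gaussian, so its mean $\hat m$ is the minimizer of $J$. We put $B=J(\hat m)$. These are the quantities $\hat m$ and $B$ of [3] (see Appendix A).

One point of normalization needs care. In [3, Appendix A], the numerator of $I(f,h)$ is evaluated as $h_0$. The quantity computed and bounded there is therefore

$$I_0(f,h)=\frac{h_0}{\int h(y|x)f(x)\,dx}.$$

Maximizing the likelihood over $x$ gives the exact relation

$$I(f,h)=e^{-B_0/2}\,I_0(f,h),\qquad B_0=\min_x\frac{|y-Hx|^2}{\sigma_R^2}\in[0,B].\tag{3}$$

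The two ratios agree when $y$ lies in the range of $H$. This always holds for $n=d$, since $H$ is then an invertible Vandermonde matrix with rescaled columns. We treat both ratios.

### 4.1 Growth of the error constant with the dimension

The last row of $H$ consists of the first $d$ terms of an exponential series. The following lemma bounds its norm.

**Lemma 1.** *Let $k\ge1$ be an integer, let $t>0$, and let $v=(t^j/j!)_{0\le j\le k}$. With $\lambda=\max(1,t/k)$,*

$$|v|\ge\frac{e^{\min(t,k)}\lambda^k}{e\sqrt k}.$$

*Proof.* Let $s=\max(k-t,0)$, so that $t+s=k\lambda$ and $k-s=\min(t,k)$. By the binomial theorem (with $0^0=1$) and $v_j\le|v|$,

$$\frac{(k\lambda)^k}{k!}=\sum_{j=0}^k v_j\,\frac{s^{k-j}}{(k-j)!}\le|v|\,e^s.\tag{4}$$

Since the logarithm is concave, the trapezoidal rule gives $\log k!-\frac12\log k\le\int_1^k\log x\,dx$, that is, $k^k/k!\ge e^k/(e\sqrt k)$. Inserting this in (4) proves the lemma. □

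We can now prove the main result.

**Proposition 1.** *In the model (2), let $2\le d\le n$ and*

$$\alpha=2\min(\Delta,1)\left(1+\log\max\Big(1,\frac{n\Delta}{d-1}\Big)\right)\ge2\min(\Delta,1).$$

*Then, for all $m\in\mathbb R^d$ and $y\in\mathbb R^n$,*

$$I_0(f,h)\ \ge\ e^{B/2}\sqrt{1+\frac{\sigma_Q^2}{\sigma_R^2}\,\frac{e^{\alpha(d-1)}}{e^2(d-1)}}\ \ge\ e^{B/2}\sqrt{1+\frac{\sigma_Q^2}{\sigma_R^2}\,\frac{e^{\alpha(d-1)}}{2\pi(2d-1)e^{1/6}}}.\tag{5}$$

*Equivalently, the same inequalities hold for $I(f,h)$ with $B-B_0\ge0$ in place of $B$.*

The right-hand member of (5) is the bound of [3, Proposition 1].

*Proof.* Put $r=\sigma_Q^2/\sigma_R^2$, and let $v^T$ be the last row of $H$. The expansion of the quadratic function $J$ at its minimizer has no linear term, so

$$J(\hat m+\sigma_Qz)=B+|z|^2+r|Hz|^2\ge B+|z|^2+r(v^Tz)^2.$$

If $Z\sim\mathcal N(0,I_d)$, then $v^TZ$ is a scalar $\mathcal N(0,|v|^2)$ variable. Hence

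$$\frac1{I_0(f,h)}=\int e^{-J(\hat m+\sigma_Qz)/2}\frac{dz}{(2\pi)^{d/2}}\le e^{-B/2}\,E\big[e^{-r(v^TZ)^2/2}\big]=\frac{e^{-B/2}}{\sqrt{1+r|v|^2}}.\tag{6}$$

Apply Lemma 1 with $k=d-1$ and $t=n\Delta$, and put $\theta=\min(\Delta,1)$. Since $n\ge k$, we have $\min(t,k)\ge\theta k$. As $\lambda\ge1$ and $\theta\le1$, it follows that

$$e\sqrt k\,|v|\ge(e\lambda)^{\theta k}=e^{\alpha k/2}.\tag{7}$$

Together, (6) and (7) give the first inequality in (5). The second follows from $e^2<4\pi$, and the statement for $I(f,h)$ follows from (3). □

The next proposition is not part of the proof. It shows that $B_0$ cannot be omitted from the statement for $I(f,h)$.

**Proposition 2.** *In the model (2), if $n>d$, there are data $y$ for which $I(f,h)<e^{B/2}$.*

*Proof.* Take $y=Hm+w$ with $H^Tw=0$. Then $|y-Hx|^2=|w|^2+|H(x-m)|^2$. The factor of the likelihood that contains $w$ cancels in (1), so $I(f,h)$ does not depend on $w$. On the other hand $B=|w|^2/\sigma_R^2$, which can be made arbitrarily large because $n>d$. □

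### 4.2 Discussion

By Proposition 2, the inequality of [3] is false for $n>d$ if the supremum in (1) is read literally. Proposition 1 proves it for the ratio actually computed in [3], over the whole range of parameters, and gives its exact equivalent for the literal ratio. The conclusion about the dimension is unaffected: for all $2\le d\le n$ and all data,

$$I(f,h)\ge\frac{\sigma_Q}{\sigma_R}\,\frac{e^{\alpha(d-1)/2}}{e\sqrt{d-1}}\ge\frac{\sigma_Q}{\sigma_R}\,\frac{e^{\min(\Delta,1)(d-1)}}{e\sqrt{d-1}}.$$

As in [3], this is a lower bound on the constant in (1), and hence on the cost of rejection sampling. It is not by itself a lower bound on the mean squared error.

The two halves of our argument replace the two halves of the original one.

- Inequality (6) replaces the matrix inversion lemma, the computation of the posterior covariance, the ratio of determinants and its expansion in eigenvalues.
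- Lemma 1 replaces the estimate of $\mathrm{Tr}(H^TH)$ in [3, Appendix B]. That estimate compares power sums with integrals, selects the term of index $j_*=\min(\lfloor n\Delta\rfloor,d-1)$, and applies Stirling's formula with remainder.

Avoiding the integer part also closes a gap. The original argument uses $j_*\ge(d-1)\min(\Delta,1)$, which can fail: for $n=d=5$ and $\Delta=1/3$ it reads $1\ge4/3$. Since $\mathrm{Tr}(H^TH)\ge|v|^2$, inequality (7) shows that the trace bound claimed there is nevertheless true.

The ingredients have earlier sources. The idea that the growth comes from the numbers $(n\Delta)^j/j!$, through a bound of Stirling type, belongs to [3]. The trapezoidal bound on $k!$ is textbook material. So is the scalar integral in (6), which is used for importance sampling in [8, Lemma 3.4]. For $t\le k$, inequality (4) is a Poisson instance of the classical principle that convolution does not increase Lévy's concentration function (see [7, Chapter III]). Indeed, after multiplication by $e^{-k}$, its sum is the convolution of Poisson laws with means $t$ and $k-t$, evaluated at $k$.

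### 4.3 A numerical example

Take $d=2$, $n=3$, $m=0$, $\Delta=\sigma_Q=\sigma_R=1$ and $y=(1,-2,1)^T$. Then $H^Ty=0$, so $B=B_0=6$, and

$$I(f,h)=\sqrt{\det(I_2+H^TH)}=\sqrt{24}\approx4.90.$$

Here $e^\alpha=9e^2$, and the two lower bounds on $I(f,h)$ in Proposition 1 are $\sqrt{10}\approx3.16$ and about $2.00$. Omitting $B_0$ would multiply them by $e^3\approx20.1$ and make both false.

## 5 Conclusion

In the Gaussian polynomial tracking model with $2\le d\le n$, the exponential bound of [3] follows from the last row of the measurement matrix. A scalar Gaussian integral reduces the problem to the norm of that row, and the binomial theorem bounds the norm. The exponent is the same as in [3] and the constant is better. When the true maximum of the likelihood is used, the only change is that $B$ becomes $B-B_0$.

## Appendix A

In [3], the posterior mean is written in Kalman form, namely $\hat m=m+\sigma_Q^2H^Ta$ with $a=(\sigma_Q^2HH^T+\sigma_R^2I_n)^{-1}(y-Hm)$. This vector satisfies $y-H\hat m=\sigma_R^2a$, so $\frac12\nabla J(\hat m)=H^Ta-H^Ta=0$. It is therefore the minimizer of $J$, and the two definitions of $\hat m$ and $B$ agree.
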